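# Diffusion based dependent censoring in cure models: nonparametric identification without covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a survival time $T$ that is infinite with positive probability and is right censored by a time $C$ that depends on it. There are no covariates. Instead of specifying a copula and margins, we let $T$ be the time at which an unobserved, time-homogeneous, one-dimensional diffusion, started away from zero, first reaches zero. The hazard of $C$ is an unknown function of time plus an unknown function of the current state. We assume that the unknown drift converges exponentially fast to a positive limit, and that the effect of the state on censoring is at most of order $r^a$, where $r$ is the remaining risk of the event and $a>1/2$.

If the limit of the Kaplan–Meier estimator has a plateau, we show that the cure fraction separates the two sources of censoring. If in addition all subjects start from one unknown state and an eigenvalue inequality holds, the whole model is identified, including the cure rate and the survival function. This fails for $a=1/2$. It also fails when the inequality is strictly reversed and the censoring hazard is bounded away from zero. The initial state may have an unknown distribution if the drift is constant and the state effect obeys an explicit bound. In both identified cases, a minimum distance estimator is strongly consistent over suitable compact classes.

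## 1 Introduction

In a follow-up study the time to the event of interest is often *censored*, for instance because the patient withdraws. Patients may withdraw because they are getting worse, or because they feel well again. Either reason produces *dependent censoring* and can bias the Kaplan–Meier estimator. Tsiatis [24] showed that the data alone cannot reveal this bias, so some structure is needed. Zheng and Klein [25] take the copula of the survival and censoring times as known. Czado and Van Keilegom [7] identify a copula parameter when both margins are parametric, and Deresa and Van Keilegom [10] allow a Cox model for one margin. Jimenez and Laverny [15] keep parametric margins and identify a copula in a nonparametric Archimedean class. Heckman and Honoré [14] and Tedesco [23] avoid parametric families, but need covariates that act in a restricted way.

A second common feature is that some subjects are *cured* and never experience the event. Li et al. [18] combine a cure model with a prespecified dependence. Delhelle and Van Keilegom [9] asked when a cure fraction and an unknown dependence can be identified together, with no covariates and no strong prior assumptions. They gave sufficient conditions for a parametric copula, parametric margins and a finite cure threshold. Delhelle et al. [8] added covariates and administrative censoring, again parametrically. The procedure of Ding and Van Keilegom [11] leaves one margin free, while the copula and the other margin remain parametric. We know of no answer to the question of [9] that does without parametric families.

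There is also a tradition of modelling the event as the first passage of a latent health process through a boundary; see Aalen and Gjessing [1] and Lee and Whitmore [17]. A process that drifts away from the boundary yields a cure fraction (Balka et al. [4]). Lindqvist and Skogsrud [19] build parametric dependent risks from a Wiener process, and Abbring [2] identifies Lévy hitting-time models using covariates. Diffusions with state-dependent killing were studied by spectral methods in [16, 22]. The closest inverse result we know is that of Bal and Chou [3]. They use Sturm–Liouville theory to recover one coefficient of a diffusion on an interval from an exit-time distribution, given the other coefficient and half of the unknown one.

We answer the question of [9] within such a model. Withdrawal depends on current health through one unknown function and on time through another, and the drift of the health process is a third unknown function. The process is never observed, and the reason for censoring is not recorded. Section 2 describes the model and its tail assumptions. Section 3 shows that all three functions are identified when subjects share an unknown initial state, the Kaplan–Meier limit has a plateau, and an eigenvalue inequality holds. It also shows that this inequality and the tail assumption on withdrawal are essentially sharp, and it treats heterogeneous initial states under a constant drift and a bounded state effect. Section 4 gives a consistent estimator, and Section 5 discusses the limitations.

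From [9] we take the idea of looking at late times, when mostly cured subjects remain at risk. There the cure fraction is also an obstacle to identification, whereas here our proof depends on it. Our model does not contain the copula model of [9], nor is it contained in it.

## 2 The model

Let $X_t$ be the health of a subject at time $t$, and suppose that
$$dX_t=b(X_t)\,dt+dW_t,\qquad X_0\sim\nu,\qquad T=\inf\{t:X_t=0\}, \tag{2.1}$$
where $W$ is a Brownian motion independent of $X_0$. Unit volatility is a choice of scale. A diffusion with a smooth positive volatility $\sigma$ takes this form after the change of state $x\mapsto\int_0^x dy/\sigma(y)$, and our assumptions refer to the new scale.

Put $w(x)=\exp\int_0^x b$. The remaining risk of a subject in state $x$ is
$$r(x)=\mathrm P(T<\infty\mid X_0=x)=\int_x^\infty w^{-2}\Big/\int_0^\infty w^{-2}. \tag{2.2}$$
The incidence is $p=\int r\,d\nu$, and the cure rate is $1-p$.

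We observe $Y=\min(T,C)$ and $\Delta=\mathrm I(T\le C)$ over a follow-up period $[0,t_0]$, with $t_0>0$ arbitrary. Before the event, the hazard of censoring is $\gamma(t)+k(X_t)$:
$$\mathrm P(C>t\mid X)=\exp\Big\{-\int_0^t\gamma(s)\,ds-\int_0^{t\wedge T}k(X_s)\,ds\Big\},\qquad t\le t_0. \tag{2.3}$$
The background hazard $\gamma$ describes censoring that is unrelated to health. The function $k$ carries the dependence, and $k\equiv0$ gives independent censoring with an arbitrary hazard. Since $k$ need not be monotone or of one sign, both deterioration and improvement may encourage withdrawal.

A *model* is a quadruple $(\nu,b,k,\gamma)$ satisfying the following assumptions. All constants are unknown and may differ between models.

- **(M1)** The distribution $\nu$ is carried by $[x_*,\infty)$ for some $x_*>0$.
- **(M2)** The drift $b$ is Lipschitz, $|b'(x)|\le Ke^{-\varepsilon x}$ a.e. for some $K,\varepsilon>0$, and $\mu=\lim_{x\to\infty}b(x)>0$.
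- **(M3)** The function $k$ is measurable, and $|k|\le Kr^a$ for some $K>0$ and $a>1/2$.
- **(M4)** The function $\gamma$ is integrable on $[0,t_0]$, and $\gamma(t)+k(x)\ge0$ for all $t$ and $x$.

By (M2), $w(x)\asymp e^{\mu x}$, $r(x)\asymp e^{-2\mu x}$ and $0<p<1$. Assumption (M3) says that health stops influencing withdrawal as cure becomes certain. It holds if $k$ is bounded and vanishes above some unknown level, or if $|k|$ is at most proportional to the remaining risk.

Next we describe the observable distribution. With $D_t=\exp\{-\int_0^tk(X_s)\,ds\}$, define for all $t>0$
$$Q(t)=\mathrm E[D_t;\,T>t],\qquad h(t)\,dt=\mathrm E[D_T;\,T\in dt].$$
For $t\le t_0$, equation (2.3) gives
$$\mathrm P(Y>t)=e^{-\int_0^t\gamma}\,Q(t),\qquad \mathrm P(Y\in dt,\Delta=1)=e^{-\int_0^t\gamma}\,h(t)\,dt. \tag{2.4}$$
Hence, on $[0,t_0]$, the Kaplan–Meier estimator converges to
$$S_{\rm KM}(t)=\exp\Big\{-\int_0^t h(s)/Q(s)\,ds\Big\}.$$
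This formula defines $S_{\rm KM}$ for all $t\ge0$ and does not involve $\gamma$. In general $S_{\rm KM}$ differs from the survival function $S_T$ of $T$.

Finally, put
$$q=k+\tfrac12(b^2+b'),\qquad \Sigma=\lim_{x\to\infty}q(x)=\mu^2/2 .$$

## 3 Identifiability

We first separate the two sources of censoring (Theorem 3.1) and then identify the whole model (Theorem 3.2). Theorems 3.3 and 3.4 examine the conditions, and Theorem 3.5 treats heterogeneous initial states. The proofs are in the Appendix.

A tilde marks the quantities of a second model. Two models are *equivalent* if they give the same $\mathrm P(Y\le t,\Delta=\delta)$ for all $t\le t_0$ and $\delta\in\{0,1\}$. Equivalent models have the same $S_{\rm KM}$ on $[0,t_0]$. We say that the Kaplan–Meier limit has a *plateau* if
$$\lim_{t\to\infty}S_{\rm KM}(t)>0. \tag{3.1}$$
The plateau need not be reached during follow-up, and its height need not equal $1-p$.

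**Theorem 3.1 (Separation).** *Let a model satisfy (3.1), and let a second model have the same $S_{\rm KM}$ on $[0,t_0]$. Then $\tilde\mu=\mu$, and $\tilde h=h$ and $\tilde Q=Q$ on $(0,\infty)$. If the models are equivalent, then also $\tilde\gamma=\gamma$ a.e. on $[0,t_0]$.*

Because $\gamma$ is unspecified, (2.4) seems to reveal only the ratio $h/Q$. However, the cured subjects contribute a positive constant to $Q$, and everything else in $h$ and $Q$ decays exponentially. This makes it possible to recover both terms of the ratio.

Now suppose that all subjects start from one unknown state, $\nu=\delta_{x_0}$, as in the basic threshold regression model [17]. Let $\lambda_1$ be the smallest eigenvalue of
$$-\tfrac12u''+qu=\lambda u\ \text{ on }[0,x_0],\qquad u(0)=u(x_0)=0.$$
We shall need the inequality
$$\lambda_1>\mu^2/2. \tag{3.2}$$
Informally, staying for a long time below the initial level must be exponentially rarer than returning from far above it. The following is our main result.

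**Theorem 3.2 (Identifiability with unspecified dynamics).** *Let a model with $\nu=\delta_{x_0}$ satisfy (3.1) and (3.2). Let any model with $\tilde\nu=\delta_{\tilde x_0}$ have the same $S_{\rm KM}$ on $[0,t_0]$. Then*
$$\tilde x_0=x_0,\qquad \tilde b=b,\qquad \tilde k=k\ \text{ a.e.}$$
*In particular $\tilde p=p$ and $\tilde S_T=S_T$ on $[0,\infty)$. If the models are equivalent, then also $\tilde\gamma=\gamma$ a.e. on $[0,t_0]$.*

Note that (3.1) and (3.2) are not imposed on the second model. Under these conditions the biased Kaplan–Meier curve determines the true survival curve, and also determines whether $k\equiv0$. Any one-to-one parametrisation of such models is identified, with no family-by-family calculation. The next theorem shows when the conditions hold.

**Theorem 3.3 (Sufficient conditions).** *Let $\nu=\delta_{x_0}$.*

*(a) Condition (3.1) holds if $k\ge0$, or if $\operatorname{ess\,inf}q>0$.*

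*(b) Condition (3.2) holds if $\operatorname{ess\,inf}_{[0,x_0]}q>\mu^2/2-\pi^2/(2x_0^2)$.*

*(c) Under (3.1), condition (3.2) holds unless the Kaplan–Meier hazard $h(t)/Q(t)$ is asymptotic, as $t\to\infty$, to $Ke^{-\theta t}$ for some $K,\theta>0$.*

For example, if the true drift is constant, both conditions hold whenever $\inf k>-\frac12\min(\mu^2,\pi^2/x_0^2)$. This covers every $k\ge0$ satisfying (M3), however large. Part (c) involves only $S_{\rm KM}$. It shows that both conditions hold whenever the Kaplan–Meier hazard behaves like $Kt^{-3/2}e^{-\theta t}$ with $\theta>0$, as it does for a defective inverse Gaussian distribution.

**Theorem 3.4 (Sharpness).** *Let a model with $\nu=\delta_{x_0}$ satisfy (3.1) and $\inf_{t,x}\{\gamma(t)+k(x)\}>0$.*

*(a) Suppose that $\lambda_1>\mu^2/2$. If $a=1/2$ is allowed in (M3), there is an equivalent model with $\tilde\nu=\delta_{x_0}$ and $\tilde b\ne b$. When $b$ is constant and $k\equiv0$, it can be chosen with $\tilde p\ne p$.*

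*(b) Suppose that $\lambda_1<\mu^2/2$. Then there is an equivalent model satisfying (M1)–(M4), with $\tilde\nu=\delta_{x_0}$ and $\tilde b\ne b$. There are examples in which $\tilde p\ne p$.*

For the models of Theorem 3.4, condition (3.2) is therefore necessary and sufficient for identification, apart from the boundary case $\lambda_1=\mu^2/2$, which we leave open.

Subjects may also differ at baseline in unobserved ways. The last theorem allows an unspecified initial distribution, in exchange for a constant drift and a bound on $k$.

**Theorem 3.5 (Identifiability with unobserved heterogeneity).** *Consider the models in which $\nu$ is any distribution satisfying (M1), the drift is an unknown constant $\mu>0$, and*
$$|k(x)|\le\mu^2r(x)=\mu^2e^{-2\mu x}. \tag{3.3}$$
*If two such models have the same $S_{\rm KM}$ on $[0,t_0]$, then $\tilde\mu=\mu$, $\tilde\nu=\nu$ and $\tilde k=k$ a.e., so that $\tilde p=p$ and $\tilde S_T=S_T$. If they are equivalent, then also $\tilde\gamma=\gamma$ a.e. on $[0,t_0]$.*

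## 4 Estimation

The theorems above use only $S_{\rm KM}$ to identify $\alpha=(\nu,b,k)$, so $\gamma$ need not be estimated. Fix $L>1$ and consider the triples in which $\nu$ is carried by $[1/L,L]$, $\mu\in[1/L,L]$, and $k$ is $L$-Lipschitz. Among these, define two classes:

- $A_1$: $\nu$ is a point mass, $b$ is Lipschitz with $|b'(x)|\le Le^{-x/L}$, and $|k(x)|\le Le^{-(\mu+1/L)x}$.
- $A_2$: $b\equiv\mu$ and (3.3) holds.

Every model with a common initial state and a Lipschitz $k$ belongs to $A_1$ for large $L$. Let $\hat S_n$ be the Kaplan–Meier estimator from an i.i.d. sample of size $n$. For $A=A_1$ or $A=A_2$, choose
$$\hat\alpha=(\hat\nu,\hat b,\hat k)\in\operatorname*{arg\,min}_{\alpha\in A}\ \sup_{t\le t_0}\big|\hat S_n(t)-S_{{\rm KM},\alpha}(t)\big| .$$
Let $\hat p$ and $\hat S_T$ be the incidence and the survival function under $\hat\alpha$.

**Theorem 4.1 (Consistency).** *Suppose that the true triple belongs to $A$. If $A=A_1$, suppose also that it satisfies (3.1) and (3.2). Then, almost surely, $\hat\nu\to\nu$ weakly, $\hat p\to p$, and $\hat b\to b$, $\hat k\to k$ and $\hat S_T\to S_T$ uniformly on $[0,\infty)$.*

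## 5 Discussion and future research

Under the conditions of Theorem 3.2, a cure rate and an unknown mechanism of dependent censoring are identified with no covariates and no parametric family. The price is structural. Health must be a time-homogeneous one-dimensional diffusion, and its effect on the censoring hazard must be additive. These assumptions make $S_{\rm KM}$ analytic, which is why any follow-up period suffices in principle. Theorem 3.4(a) shows that (M3) is a substantive assumption that the data cannot confirm.

The proofs use analytic continuation and Laplace inversion, so we expect unrestricted estimation to be severely ill-posed. We prove no rate of convergence and report no simulations. In practice one would fit low-dimensional specifications of $b$ and $k$, knowing that identification does not depend on the form chosen.

Several questions remain. We do not know whether the plateau condition or the bound (3.3) can be removed. When both $b$ and $\nu$ are unspecified, we obtain only Theorem 3.1. A multiplicative censoring hazard $\gamma(t)k(X_t)$ would need a different method.

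## Appendix: Proofs

### Preliminaries

The positive constants $K$ and $\varepsilon$ may change from line to line, and $\|q\|$ is the essential supremum of $|q|$. Put $g=kw$. By (M2) and (M3), $q-\Sigma$ and $g$ are bounded and $O(e^{-\varepsilon x})$.

We write $H=-\frac12\,d^2/dx^2+q$, both for the differential expression and for the self-adjoint operator on $L^2(0,\infty)$ with a Dirichlet condition at $0$. Since $w''=(b^2+b')w$,
$$Hw=g. \tag{A.1}$$
Let $\lambda_0$ be the infimum of the spectrum of $H$. Let $\varphi_\lambda$ solve $H\varphi=\lambda\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$, and write $\lambda=\Sigma+z^2/2$.

We use the following classical facts, valid for bounded real $q$ with $q-\Sigma=O(e^{-\varepsilon x})$; see [6, 20, 21].

**(F1) Expansion.** There is a measure $\rho$ on the spectrum such that $f\mapsto\hat f(\lambda)=\int f\varphi_\lambda$ is unitary from $L^2(0,\infty)$ onto $L^2(\rho)$ and turns $H$ into multiplication by $\lambda$.

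**(F2) Spectrum.** The measure $\rho$ has finitely many atoms, all below $\Sigma$, and these are the eigenvalues. The lowest eigenvalue, if there is one, has a positive eigenfunction. The rest of $\rho$ has density $2z/\{\pi J(z)J(-z)\}$ on $(\Sigma,\infty)$, where $J$ is the Jost function. Exponential decay makes $J$ analytic near the real axis, and the density is positive, real analytic, and $O(\sqrt\lambda)$ at infinity. Moreover, $|\varphi_\lambda(x)|\le Kxe^{|\operatorname{Im}z|x}$ for complex $\lambda$, and $\varphi_\lambda$ is bounded for each $\lambda>\Sigma$.

**(F3) Solutions below $\Sigma$.** Let $\lambda<\Sigma$ and $\kappa=\sqrt{2(\Sigma-\lambda)}$. There is a solution $v_\lambda$ such that $e^{\kappa x}v_\lambda$ and $-\kappa^{-1}e^{\kappa x}v_\lambda'$ are $1+O(e^{-\varepsilon x})$, locally uniformly in $\lambda$. Both $v_\lambda(x)$ and $v'_\lambda(x)$ are continuous in $(\lambda,x)$. Any solution $u$ independent of $v_\lambda$ satisfies $u'/u=\kappa+O(e^{-\varepsilon x})$ as $x\to\infty$.

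**(F4) Marchenko's uniqueness theorem.** The measure $\rho$ determines $q$ a.e.

**(F5) Dirichlet eigenvalues.** The function $\lambda\mapsto\varphi_\lambda(x_0)$ is entire of order $1/2$, and $\varphi_{-s}(x_0)\sim\sinh(\sqrt{2s}\,x_0)/\sqrt{2s}$ as $s\to\infty$. Its zeros are simple and are the Dirichlet eigenvalues $\lambda_1<\lambda_2<\cdots$ on $[0,x_0]$. They satisfy $\lambda_1>\lambda_0$ and $|\lambda_n-n^2\pi^2/(2x_0^2)|\le\|q\|$.

Define
$$\Phi(\lambda)=\int\frac{\varphi_\lambda}{w}\,d\nu,\qquad m(t)=\mathrm E[k(X_t)D_t;\,T>t].$$
By (F2), $|\varphi_\lambda(x)|\le Kx$ uniformly on the spectrum, so $\Phi$ and $\hat g$ are bounded there. The integral defining $\Phi$ converges locally uniformly where $|\operatorname{Im}z|<\mu$. Hence $\Phi$ is real analytic on $(\Sigma,\infty)$.

**Lemma A.1.** *(a) For $t>0$,*
$$h(t)=\tfrac12\int e^{-\lambda t}\,\Phi\,d\rho,\qquad m(t)=\int e^{-\lambda t}\,\Phi\,\hat g\,d\rho,\qquad Q'=-h-m. \tag{A.2}$$
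*The functions $h$ and $Q$ are positive and real analytic on $(0,\infty)$, and $Q(0+)=1$.*

*(b) Let $h_x$ denote $h$ for $\nu=\delta_x$, and let $\ell_x(t)=x(2\pi t^3)^{-1/2}e^{-x^2/(2t)}$. Then*
$$e^{-\|q\|t}\le w(x)h_x(t)/\ell_x(t)\le e^{\|q\|t}. \tag{A.3}$$

*(c) Let $\chi$ be a signed measure on $(0,\infty)$ with $\int(1+x)\,d|\chi|<\infty$. If $\int\varphi_\lambda\,d\chi=0$ for $\rho$-a.e. $\lambda$, then $\chi=0$.*

*Proof.* Let $\mathrm E^0_x$ denote expectation when $X$ is a Brownian motion started at $x$. Apply Girsanov's theorem, and Itô's formula to $\log w$, whose derivative is Lipschitz. For any bounded functional $F$ of the path up to time $t\wedge T$, this gives
$$\mathrm E_x[D_{t\wedge T}F]=w(x)^{-1}\,\mathrm E^0_x\Big[w(X_{t\wedge T})\,e^{-\int_0^{t\wedge T}q(X_s)ds}\,F\Big]. \tag{A.4}$$
Since $w(0)=1$ and $\ell_x$ is the Brownian hitting density, (A.3) follows for a.e. $t$. It holds for all $t$ for the continuous version of $h_x$ obtained below.

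For bounded $f\in L^2$, the Feynman–Kac formula and (F1) give
$$\mathrm E^0_x\big[e^{-\int_0^tq(X_s)ds}f(X_t);\,T>t\big]=(e^{-tH}f)(x)=\int e^{-\lambda t}\varphi_\lambda(x)\hat f(\lambda)\,\rho(d\lambda). \tag{A.5}$$
Take $f=g$, use (A.4) and integrate over $\nu$. This yields the formula for $m$.

For $s>\|q\|$, let
$$\psi_s(x)=w(x)\int_0^\infty e^{-st}h_x(t)\,dt=\mathrm E_x^0\big[e^{-sT-\int_0^Tq(X_t)dt}\big]. \tag{A.6}$$
This is the exponentially decaying solution of $(H+s)\psi=0$ with $\psi(0)=1$. Green's identity gives $\hat\psi_s(\lambda)=1/\{2(\lambda+s)\}$ on the spectrum. By the Markov property and (A.5),
$$w(x)\int_t^\infty e^{-st'}h_x(t')\,dt'=e^{-st}(e^{-tH}\psi_s)(x)=\int\frac{e^{-(\lambda+s)t}}{2(\lambda+s)}\,\varphi_\lambda(x)\,\rho(d\lambda).$$
Differentiating in $t$ and integrating over $\nu$ gives the formula for $h$.

Taking expectations in $D_{t\wedge T}=1-\int_0^{t\wedge T}k(X_s)D_s\,ds$ gives $Q(t)=1-\int_0^t(h+m)$. Analyticity follows from (A.2). Positivity of $h$ follows from (A.3), and that of $Q$ from $p<1$.

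For (c), equation (A.5) and Fubini's theorem give $\int e^{-tH}f\,d\chi=0$ for every continuous $f$ with compact support in $(0,\infty)$. Letting $t\downarrow0$ gives $\int f\,d\chi=0$ by bounded convergence. ∎

We record two further facts. First, if $H$ has an eigenvalue, then $\lambda_0$ is the lowest one and $\Phi(\lambda_0)>0$. By (A.2), as $t\to\infty$,
$$h(t)\sim Ke^{-\lambda_0t},\qquad m(t)=O(e^{-\lambda_0t}). \tag{A.7}$$
Second, the Green function of $X$ absorbed at $0$, evaluated at $y$, is at most $2w(y)^2\int_y^\infty w^{-2}$, which is bounded. Since $k$ is integrable, $\int_0^T|k(X_t)|\,dt<\infty$ a.s. Fatou's lemma then gives
$$\liminf_{t\to\infty}Q(t)\ge\mathrm E[D_\infty;\,T=\infty]>0. \tag{A.8}$$
This is the contribution of the cured subjects.

**Lemma A.2.** *Condition (3.1) holds if and only if $\lambda_0>0$. In that case $\Phi$ is not identically zero on $(\Sigma,\infty)$, and for some $c>0$,*
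$$Q(t)=c+\int e^{-\lambda t}\,\frac{\Phi\,(\frac12+\hat g)}{\lambda}\,d\rho. \tag{A.9}$$

*Proof.* If $\lambda_0\le0$, then $\lambda_0$ is an eigenvalue, because $\Sigma>0$. By (A.2) and (A.7), $Q(t)\le Q(1)+\int_1^t|m|\le Kte^{-\lambda_0t}$ for $t\ge1$. Thus $h/Q\ge\varepsilon/t$ for large $t$, and (3.1) fails.

If $\lambda_0>0$, integrating (A.2) gives (A.9), and $c>0$ by (A.8). Since $h$ is integrable, (3.1) holds.

Finally, let $\lambda_0>0$ and suppose that $\Phi=0$ on $(\Sigma,\infty)$. Let $e_j$ be the eigenvalues. The transform of $\rho(\{e_j\})\varphi_{e_j}$ is the indicator of $\{e_j\}$. By Lemma A.1(c), $\nu$ therefore has density
$$w\sum_j\Phi(e_j)\,\rho(\{e_j\})\,\varphi_{e_j}.$$
By (F3), the $\varphi_{e_j}$ decay at the distinct exponential rates $\sqrt{\mu^2-2e_j}<\mu$. So this density is either zero or grows exponentially in absolute value. Neither is possible for a probability measure. ∎

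### Proof of Theorem 3.1

By analyticity, $h/Q=\tilde h/\tilde Q$ on all of $(0,\infty)$. Hence the second model also satisfies (3.1), and $\delta=\min(\lambda_0,\tilde\lambda_0)>0$. The two models now play symmetric roles, so we may assume $\Sigma\le\tilde\Sigma$.

By (A.2) and (A.9),
$$\frac{h(t)}c=\int e^{-\lambda t}\sigma(d\lambda),\qquad \frac{Q(t)}c=1+\int e^{-\lambda t}\zeta(d\lambda),$$
where $\sigma=\Phi\rho/(2c)$ and $\zeta=\Phi(\frac12+\hat g)\rho/(c\lambda)$. Each of these signed measures consists of finitely many atoms in $[\delta,\Sigma)$ and an absolutely continuous part on $[\Sigma,\infty)$. The same holds for the second model, with $\tilde\Sigma$.

The identity $h\tilde Q=\tilde hQ$ and the uniqueness of Laplace transforms give
$$\sigma-\tilde\sigma=\tilde\sigma*\zeta-\sigma*\tilde\zeta .$$
Split each measure on the right into its two parts. A convolution of two atomic parts is atomic, and every other term is carried by $[\Sigma+\delta,\infty)$. Therefore the absolutely continuous parts of $\sigma$ and $\tilde\sigma$ agree on $(\Sigma,\Sigma+\delta)$.

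By (F2) and Lemma A.2, the density of $\sigma$ is real analytic on $(\Sigma,\infty)$ and not identically zero. It cannot vanish on an interval, so $\Sigma<\tilde\Sigma$ is impossible. Hence $\tilde\Sigma=\Sigma$, that is, $\tilde\mu=\mu$. By analyticity the two densities agree on all of $(\Sigma,\infty)$.

It follows that $h/c-\tilde h/\tilde c$ is a finite sum of exponentials. By (M1) and (A.3), it is $o(t^n)$ as $t\downarrow0$ for every $n$, so it vanishes identically. Since $h>0$, we also get $Q/c=\tilde Q/\tilde c$. Letting $t\downarrow0$ shows that $c=\tilde c$. Thus $\tilde h=h$ and $\tilde Q=Q$, and the claim about $\gamma$ follows from (2.4). ∎

By (A.2), the conclusion also gives $\tilde m=m$, and hence the identities of measures
$$\Phi\,\rho=\tilde\Phi\,\tilde\rho,\qquad \Big(\int g\varphi_\lambda\Big)\Phi\,\rho=\Big(\int\tilde g\tilde\varphi_\lambda\Big)\tilde\Phi\,\tilde\rho. \tag{A.10}$$

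### Proof of Theorem 3.2

*The initial state.* By Theorem 3.1, $\tilde h=h$ and $\tilde\Sigma=\Sigma$. By (A.3), $h(t)\sim\ell_{x_0}(t)/w(x_0)$ as $t\downarrow0$, and likewise for the second model. Hence
$$\tilde x_0=x_0,\qquad \tilde w(x_0)=w(x_0). \tag{A.11}$$

*The function $q$.* The first identity in (A.10) now reads
$$\varphi_\lambda(x_0)\,\rho(d\lambda)=\tilde\varphi_\lambda(x_0)\,\tilde\rho(d\lambda). \tag{A.12}$$
To separate the two factors we need the Dirichlet spectrum of $[0,x_0]$. In the three-spectra problem of Gesztesy and Simon [12], this spectrum is part of the data. Here we read it off from the zeros of the density in (A.12).

By (3.2), every $\lambda_n$ lies in $(\Sigma,\infty)$, where $\rho$ and $\tilde\rho$ have positive continuous densities. So (A.12) gives $\tilde\varphi_{\lambda_n}(x_0)=0$. That is, $\lambda_n=\tilde\lambda_{j(n)}$ for a strictly increasing sequence $j(n)$ of positive integers. By (F5), $|j(n)^2-n^2|$ is bounded. Hence $j(n)=n$ for large $n$, and therefore for all $n$.

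The entire functions $\varphi_\lambda(x_0)$ and $\tilde\varphi_\lambda(x_0)$ have order $1/2$ and the same simple zeros. By Hadamard's theorem they are proportional, and by their asymptotics in (F5) they are equal. Neither $\rho$ nor $\tilde\rho$ charges the zeros, which lie above $\Sigma$. So (A.12) gives $\tilde\rho=\rho$, and (F4) gives $\tilde q=q$ a.e.

*The functions $b$ and $k$.* The two models now share $H$, $\rho$ and $\Phi$, and $\Phi\ne0$ $\rho$-a.e. The second identity in (A.10) shows that $g$ and $\tilde g$ have the same transform. Both belong to $L^2$, because the exponents in (M3) exceed $1/2$. By (F1), $\tilde g=g$ a.e.

By (A.1) and (A.11), the difference $w-\tilde w$ solves $Hu=0$ and vanishes at $0$ and at $x_0$. Since $\lambda_1>0$, it is identically zero. Therefore $\tilde b=\tilde w'/\tilde w=b$ and $\tilde k=\tilde g/\tilde w=k$ a.e. The claim about $\gamma$ is part of Theorem 3.1. ∎

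### Proof of Theorem 3.3

(a) If $k\ge0$, then $\int h\le1$, and (3.1) follows from (A.8). If $\operatorname{ess\,inf}q>0$, then $\lambda_0>0$ and Lemma A.2 applies.

(b) The Rayleigh quotient gives $\lambda_1\ge\pi^2/(2x_0^2)+\operatorname{ess\,inf}_{[0,x_0]}q$.

(c) If $H$ has an eigenvalue, then (A.7) and (A.9) give $h/Q\sim Ke^{-\lambda_0t}$ with $\lambda_0>0$. If it has none, then $\lambda_1>\lambda_0=\Sigma$ by (F5). ∎

### Proof of Theorem 3.4

We keep $x_0$ and $\gamma$, and construct $\tilde w$ and $\tilde k$, with $\tilde b=\tilde w'/\tilde w$. By (2.4), the models are equivalent if $\tilde h=h$ and $\tilde Q=Q$. In each construction $\tilde k$ can be made uniformly close to $k$, so (M4) is preserved. Let $u=\varphi_{\lambda_1}$, so that $u(0)=u(x_0)=0$.

**A construction for bounded $u$.** For small $\theta\ne0$, put
$$\tilde w=w+\theta u,\qquad \tilde k=(g+\theta\lambda_1u)/\tilde w. \tag{A.13}$$
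Since $u$, $u'$ and $u''$ are bounded, the function $u/w$ and its first two derivatives are $O(e^{-\mu x})$. Hence $\tilde w>0$, the drift $\tilde b\ne b$ satisfies (M2), and $|\tilde k|\le K\tilde r^{1/2}$. From $H\tilde w=\tilde k\tilde w$ we get $\tilde q=q$.

As $\tilde w$ and $w$ agree at $0$ and $x_0$, formula (A.4) gives $\tilde h=h$. Together with Itô's formula, it also gives
$$w(x_0)\{\tilde Q(t)-Q(t)\}=\theta\,\mathrm E^0_{x_0}\big[e^{-\int_0^tq(X_s)ds}u(X_t);\,T>t\big]=\theta e^{-\lambda_1t}u(x_0)=0 .$$

**Part (a).** Here $u$ is bounded by (F2), so (A.13) applies. If $b\equiv\mu$ and $k\equiv0$, then $u(x)=\sin(\omega x)/\omega$ with $\omega=\pi/x_0$. At $\theta=0$,
$$\frac{d}{d\theta}\int_0^\infty\tilde w^{-2}=-\frac{2}{9\mu^2+\omega^2},\qquad \frac{d}{d\theta}\int_{x_0}^\infty\tilde w^{-2}=\frac{2e^{-3\mu x_0}}{9\mu^2+\omega^2}.$$
By (2.2), $\tilde p>p$ for small $\theta>0$.

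**Part (b), when $\lambda_1$ is an eigenvalue of $H$.** Now $u$ decays exponentially, so the model (A.13) satisfies (M3) with some $a>1/2$.

For an example, let $\omega=\pi/x_0$ and $b\equiv\mu$ with $\mu^2>2\omega^2$. Take $k=-\omega^2$ on $[0,7x_0/4)$ and $k=0$ elsewhere, and let $\gamma$ be a constant larger than $\omega^2$. Then $\inf q>0$, so (3.1) holds, and $\lambda_1=\Sigma-\omega^2/2$. On $[0,7x_0/4]$ we have $u=\sin(\omega x)/\omega$. Since $\cot(7\pi/4)=-1$, it continues as a negative multiple of $e^{-\omega x}$. Thus $u$ is an eigenfunction, positive on $(0,x_0)$ and negative on $(x_0,\infty)$. By (2.2), $\tilde p>p$ for small $\theta>0$.

**Part (b), when $\lambda_1$ is not an eigenvalue of $H$.** We use the Dirichlet deformation of Gesztesy, Simon and Teschl [13], and extend it to $w$ and $g$. By Lemma A.2 and (F5), $0<\lambda_1<\Sigma$. For $\eta\in(0,\Sigma)$ close to $\lambda_1$, put
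$$\theta=2(\eta-\lambda_1),\quad \kappa=\sqrt{2(\Sigma-\eta)},\quad v=v_\eta,\quad \Omega=uv'-u'v,\quad y=u/\Omega .$$
Then $\Omega'=-\theta uv$. At $\eta=\lambda_1$, the function $\Omega$ is a nonzero constant. For large $x$ we have $yv=(v'/v-u'/u)^{-1}$, which by (F3) is bounded uniformly in $\eta$ near $\lambda_1$. Together with continuity on compact sets, this shows that for such $\eta$ the function $\Omega$ has no zero and
$$|y(x)|\le Ke^{\kappa x},\qquad |v(x)|+|v'(x)|\le Ke^{-\kappa x}, \tag{A.14}$$
with $K$ independent of $\eta$.

Define $\tilde q=q+\theta(yv)'$, with corresponding operator $\tilde H$. By (F3), $(v'/v)'=2(q-\eta)-(v'/v)^2$ is $O(e^{-\varepsilon x})$, and similarly for $(u'/u)'$. Hence $\tilde q$ is bounded and $\tilde q-\Sigma=O(e^{-\varepsilon x})$.

Using $y'=u'/\Omega+\theta y^2v$ and $yv'=1+u'v/\Omega$, we find
$$y''=2(q-\lambda_1)y+\theta y\{2(yv)'-1\}=2(\tilde q-\eta)y.$$
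It follows by differentiation that, whenever $I'=vf$,
$$\tilde H(f+\theta yI)=Hf+\theta y\big\{\eta I-\tfrac12(vf'-v'f)\big\}, \tag{A.15}$$
and that the expression in braces has derivative $vHf$.

Let $\mathcal Sf=f-\theta y\int_x^\infty vf$. By (A.15), $\tilde H\mathcal Sf=\mathcal SHf$ whenever $f$, $f'$ and $Hf$ are bounded. The map $\mathcal S$ preserves values at $0$ and $x_0$, where $y$ vanishes. By (A.14), it also preserves square integrability and exponential decay.

Now set
$$I=\frac1\eta\Big\{\tfrac12(vw'-v'w)-\int_x^\infty vg\Big\},\qquad \tilde w=w+\theta yI,\qquad \tilde g=\mathcal Sg,\qquad \tilde k=\tilde g/\tilde w .$$
By (A.1), $I'=vw$, so (A.15) gives $\tilde H\tilde w=\tilde g$. By (A.14), $|yI|\le Kw$. Hence $\tilde w/w\to1$ and $\tilde k\to k$ uniformly as $\eta\to\lambda_1$.

Fix $\eta\ne\lambda_1$ close enough to $\lambda_1$. Then $\tilde w>0$, and $\tilde w$ agrees with $w$ at $0$ and $x_0$. It is not identical to $w$, because $I'\not\equiv0$ and the zeros of $y$ are isolated. The equation $\tilde H\tilde w=\tilde g$ says that $\tilde q=\tilde k+\frac12(\tilde b^2+\tilde b')$.

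Apply (F3) with potential $\tilde q-\tilde k$ and $\lambda=0$ to the growing solution $\tilde w$. This gives $\tilde b=\mu+O(e^{-\varepsilon x})$, and then $\tilde b'=2(\tilde q-\tilde k)-\tilde b^2=O(e^{-\varepsilon x})$. So (M2) holds. Since $\tilde k=O(e^{-(\mu+\varepsilon)x})$, so does (M3).

It remains to prove equivalence. Let $s$ be large. The function $\mathcal S\psi_s$ decays, solves $(\tilde H+s)\psi=0$ and equals $1$ at $0$, so it is $\tilde\psi_s$. Thus $\tilde\psi_s(x_0)=\psi_s(x_0)$, and (A.6) gives $\tilde h=h$. In the same way, $\mathcal S(H+s)^{-1}g=(\tilde H+s)^{-1}\tilde g$. By (A.4) and (A.5),
$$\int_0^\infty e^{-st}m(t)\,dt=\{(H+s)^{-1}g\}(x_0)/w(x_0).$$
Hence $\tilde m=m$, and $\tilde Q=Q$ by (A.2). ∎

### Proof of Theorem 3.5

Bargmann's bound [5] states that the number of eigenvalues of $H$ is at most $\int_0^\infty2x|q-\Sigma|\,dx$. Under (3.3) this is at most $1/2$. So $H$ has no eigenvalue, $\lambda_0=\Sigma>0$, and Theorem 3.1 applies. In particular $\tilde\mu=\mu$.

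After multiplying the state by $\mu$ and time by $\mu^2$, we may assume $\mu=1$. Put $V=2k$ and $G(x)=e^xV(x)=2g(x)$, so that $|V(x)|\le2e^{-2x}$. By Lemma A.2 and analyticity, $\Phi$ has only isolated zeros in $(\Sigma,\infty)$. So (A.10) and continuity give
$$\int G\varphi_\lambda=\int\tilde G\tilde\varphi_\lambda\qquad\text{for all }\lambda>\Sigma. \tag{A.16}$$
This identity no longer involves the initial distributions. We show that it forces $\tilde V=V$.

Since $-\varphi_\lambda''+V\varphi_\lambda=z^2\varphi_\lambda$, the transformation operator representation [20, Chapter 1] gives
$$z\varphi_\lambda(x)=\sin zx+\int_0^xN(x,y)\sin zy\,dy,\qquad N(x,y)=B\Big(\frac{x+y}2,\frac{x-y}2\Big),$$
where $B$ is the unique continuous solution of
$$B(\xi,\eta)=\frac12\int_\eta^\xi V(u)\,du+\int_\eta^\xi\!\!\int_0^\eta V(u+v)B(u,v)\,dv\,du,\qquad 0\le\eta\le\xi .$$
Use the norm $\|B\|_*=\sup e^{2\eta}|B(\xi,\eta)|$. If $|V(x)|\le Me^{-2x}$, the first term on the right has norm at most $M/4$, and the integral operator has norm at most $M/8$. With $M=2$, the Neumann series gives $\|B\|_*\le2/3$, and likewise $\|\tilde B\|_*\le2/3$.

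Let $d=\operatorname{ess\,sup}e^{2x}|V-\tilde V|\le4$. Subtracting the two integral equations gives
$$\|B-\tilde B\|_*\le\frac d4+\frac d8\cdot\frac23+\frac14\|B-\tilde B\|_*,\qquad\text{so}\qquad\|B-\tilde B\|_*\le\frac{4d}9 .$$

By Fubini's theorem, $z\int G\varphi_\lambda$ is the sine transform of the integrable function $G(y)+\int_y^\infty N(x,y)G(x)\,dx$. By (A.16), this function is the same a.e. in both models. Hence, for a.e. $y$,
$$|G-\tilde G|(y)\le\int_y^\infty\big(|N-\tilde N|\,|G|+|\tilde N|\,|G-\tilde G|\big)\,dx\le\Big(\frac{8d}9+\frac{2d}3\Big)\int_y^\infty e^{-(x-y)}e^{-x}\,dx=\frac79\,d\,e^{-y}.$$
Thus $d\le7d/9$, so $d=0$ and $\tilde k=k$ a.e.

The two models now share $H$, $\rho$ and $w$. By (A.10), $\tilde\Phi=\Phi$ $\rho$-a.e. Lemma A.1(c), applied to $(\nu-\tilde\nu)/w$, gives $\tilde\nu=\nu$. The claim about $\gamma$ is part of Theorem 3.1. ∎

### Proof of Theorem 4.1

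Give $A$ the topology of weak convergence for $\nu$ and uniform convergence for $b$ and $k$. By the Arzelà–Ascoli theorem and the uniform tail bounds, $A$ is compact. We first show that $S_{\rm KM}$, $p$ and $S_T$ are continuous on $A$.

Let $\alpha_j\to\alpha$ in $A$. Extend the drifts as constants to the negative half-line. Construct the processes from one Brownian motion, with $X^j_0\to X_0$ a.s. By Gronwall's inequality, $X^j\to X$ locally uniformly a.s. Since $X$ takes negative values immediately after a finite $T$, we have $T_j\to T$ a.s. in $[0,\infty]$. Moreover, $T$ has no finite atoms. By bounded convergence, for each $t$,
$$Q_j(t)\to Q(t),\qquad \int_0^th_j\to\int_0^th,\qquad S_{T,j}(t)\to S_T(t).$$

The functions $m_j$ are uniformly bounded on $[0,t_0]$, and so are the $h_j$, by (A.3). Hence the $Q_j$ are uniformly Lipschitz there and converge uniformly to $Q>0$. It follows that $\int_0^th_j/Q_j\to\int_0^th/Q$. By monotonicity, $S_{{\rm KM},\alpha_j}\to S_{{\rm KM},\alpha}$ uniformly on $[0,t_0]$.

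Next, $w_j(x)\ge e^{x/L-L^3}$. Dominated convergence in (2.2) gives $r_j\to r$ uniformly, and hence $p_j\to p$. The monotone functions $S_{T,j}$ thus converge at every point of $[0,\infty]$ to a continuous limit, so they converge uniformly.

Compactness and continuity show that $\hat\alpha$ exists. Now let $\alpha$ be the true triple. Since $\mathrm P(Y>t_0)>0$, the Kaplan–Meier estimator converges a.s. to $S_{{\rm KM},\alpha}$, uniformly on $[0,t_0]$. This is its usual strong consistency, applied to the independent pair with the same observable distribution [24]. By the definition of $\hat\alpha$,
$$\sup_{t\le t_0}|S_{{\rm KM},\hat\alpha}-S_{{\rm KM},\alpha}|\le2\sup_{t\le t_0}|\hat S_n-S_{{\rm KM},\alpha}|\to0\quad\text{a.s.}$$

Every limit point of $\hat\alpha$ therefore has the same $S_{\rm KM}$ as $\alpha$ on $[0,t_0]$. It becomes a model once a large constant $\gamma$ is added, so it equals $\alpha$ by Theorem 3.2 or Theorem 3.5. Hence $\hat\alpha\to\alpha$ a.s., and the remaining claims follow by continuity. ∎
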